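# Deciding and Interpolating Balanced Trees with Size and Depth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balance invariants serve to bound the depth of a tree in terms of its size. We show that quantifier-free reasoning about size, depth and balance together is decidable for each of AVL trees, red-black trees, B-trees of a fixed order, and weight-balanced trees with a fixed rational ratio of at least 2. Formulas may combine constructors, disequalities, the balance predicate, size (the number of leaves), depth, key sets, sortedness, linear integer arithmetic, and the function $r^x$, where $r$ is the maximal arity. Craig interpolants can be computed, and are quantifier-free if sets and sortedness are not used. The obstacle is that the smallest and the largest trees of a given depth grow exponentially with different bases. We approximate the smaller base by rational powers of $r$, and derive termination from the Gelfond–Schneider theorem. With quantifiers, and without sets and sortedness, the theory remains decidable for red-black trees, but is undecidable for AVL, 2–3, and weight-balanced trees.

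## I. Introduction

Invariants of programs over algebraic data types (ADTs) often need numerical measures of terms. Hojjat and Rümmer [1] reduce ADT constraints to uninterpreted functions and linear integer arithmetic. Their reduction uses either the depth or the size of terms, and in the second case it relies on the set of possible sizes being semilinear. They name the combination with recursively defined functions and with quantifiers as a direction that needs further work.

In this paper, we study the situation in which both measures matter: search trees with a recursively defined balance invariant. Here a reduction has to describe the possible *pairs* of depth $h$ and size $n$. For AVL trees, $n$ ranges from a Fibonacci number to $2^h$, and for 2–3 trees from $2^h$ to $3^h$. An exact description thus leads to arithmetic with two exponential functions, whose existential fragment already encodes open problems of number theory [2]. A formula can also equate the size of one tree with the depth of another, so the exponentials can be nested.

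Our procedure rests on two observations. First, the reduction can be arranged so that the second exponential only occurs as a lower bound $n\ge r^{\alpha h}$, up to a constant factor. Second, $\alpha$ is transcendental whenever it is irrational. We prove that a formula over addition and $r^x$ cannot be tight at a transcendental slope: if it has solutions whose slopes approach $\alpha$, then it has solutions whose slopes exceed $\alpha$. Every unsatisfiable formula is therefore refuted by some rational approximation of $\alpha$.

The paper contributes, for each fixed balance discipline admitted by Definition 1,
(i) a decision procedure for quantifier-free formulas about structure, balance, size, depth, content and order (Theorem 1);
(ii) an interpolation procedure (Theorem 3);
(iii) a characterisation of the disciplines whose first-order theory, without content and order, is decidable (Theorem 4).
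No number-theoretic conjectures are used.

### A. Related Work

*a) ADTs with Measures:* Zhang, Sipma and Manna [3] decide term algebras with size and Presburger arithmetic. Our treatment of disequalities by counting terms follows their approach. The unfolding procedures of Suter, Dotta and Kuncak [4] and of Pham, Gacek and Whalen [5] handle more general catamorphisms, under a surjectivity condition and given a description of the range in a decidable theory. For balanced trees, the range is the main difficulty.

*b) Logics for Balanced Trees:* Balance conditions on path lengths can be expressed in the theory of Manna, Sipma and Zhang [6], and in the automata of [7] and [8]. These formalisms do not relate path lengths to the total size. The closest work is the logic Dryad$_{\mathrm{dec}}$ of Qiu and Wang [9], which has height-like and size-like measures as well as AVL and red-black predicates. It restricts how measures may be compared, and is decided through a small model property and linear arithmetic. To our knowledge, decidability with unrestricted linear constraints between sizes and depths of AVL trees is new. Sets of integer keys are handled as in [10].

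*c) Arithmetic with Exponentiation:* Presburger arithmetic with one function $r^x$ is decidable [11], [12], [13]. With predicates for the powers of two multiplicatively independent integers, the full theory is undecidable [14] and the existential fragment is decidable [2]. Such predicates do not suffice here, since depth is the exponent itself. Sorting numbers by their order of growth, as we do in Lemma 4, is a standard device for these theories (see, e.g., [15]). Our undecidability proof adapts an idea from [14].

## II. Preliminaries

A *tree sort* has finitely many constructors. At least one is a leaf, without arguments. The others are nodes with $a\ge2$ subtrees, and $r$ denotes the largest arity $a$ that occurs. In a *keyed* sort, a node carries one integer key between any two consecutive subtrees. A *plain* sort has no keys. Colours are part of the constructor name.

The *shape* of a tree is obtained by erasing its keys. The *size* $|t|$ is the number of leaves, and the *depth* $h(t)$ is 0 for a leaf. For plain binary trees, the constructor count used in [1] is $2|t|-1$. A shape of depth $h$ and size $r^h$ is *perfect*.

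**Definition 1.** A *discipline* specifies the *balanced* shapes and a *growth rate* $\lambda>1$ in one of three ways.

1. A *depth rule* is a finite set $P$ of tuples $(f;\delta_1,\dots,\delta_a)$, where $f$ is an $a$-ary node and the $\delta_i$ are integers with minimum 1. The set is closed under permuting the $\delta_i$, and contains $(f;1,\dots,1)$ for some $r$-ary $f$. A shape is balanced if every node $s=f(s_1,\dots,s_a)$ in it satisfies $(f;h(s)-h(s_1),\dots,h(s)-h(s_a))\in P$. Each tuple determines a unique root $x>1$ of $\sum_i x^{-\delta_i}=1$, and $\lambda$ is the least of these roots. The rule is *level* if all entries $\delta_i$ are 1.
2. *Red-black trees* have one leaf, a red binary node and a black binary node. A shape is balanced if no red node has a red child, and all root-to-leaf paths have the same number of black nodes, called the black height. We set $\lambda=\sqrt2$.
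3. *Weight-balanced trees* have one leaf, one binary node, and a rational parameter $\Delta\ge2$. A shape is balanced if the sizes of any two siblings differ by at most a factor $\Delta$. We set $\lambda=1+1/\Delta$.

The *exponent* of the discipline is $\alpha=\log_r\lambda$. A discipline is *admissible* unless it is a non-level depth rule with rational exponent.

**Example 1.** AVL trees are given by the differences $(1,1),(1,2),(2,1)$, and $\lambda$ is the golden ratio $\tau$. In fact, every binary depth rule is admissible. If it is not level, then $\lambda$ is a root of $x^\delta-x^{\delta-1}-1$ with $\delta\ge2$. This makes $\lambda$ an algebraic unit, so $\log_2\lambda$ is irrational.

B-trees with arities $a,\dots,r$ form a level rule with $\lambda=a$. The usual exception for the root can be written out with one constructor application. For weight-balanced trees, $\alpha$ is irrational because $\lambda$ is not an algebraic integer. ∎

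From now on we fix an admissible discipline. The *profile* of a tree is the vector $\mu(t)=(h,n,\beta)$ of its depth, its size, and a flag $\beta\in\{0,1\}$ for balance. For red-black trees we append the black height $b$ and a flag $\rho$ for a red root, both 0 if $\beta=0$. For each constructor $f$, the profile of an $f$-tree is a Presburger-definable function $F_f$ of the profiles of its immediate subtrees. This function is symmetric in its arguments.

An *arithmetic formula* is built over $\mathbb Z$ from integer constants, $+$, $-$, $=$, $<$, integer division by positive constants, $r^x$ and $\lfloor\log_r x\rfloor$. The last two are 0 for $x<0$ and $x\le0$, respectively. *Definable* means definable by such a formula. We use two known results.

**Fact 1** (Semënov; Cherlin and Point [11], [12]). The first-order theory of this arithmetic is decidable and has effective quantifier elimination.

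**Fact 2** (Gelfond–Schneider, see [16]). If $\lambda>0$ is algebraic and $\log_r\lambda$ is irrational, then $\log_r\lambda$ is transcendental.

The *basic language* adds to arithmetic the tree variables, constructors, selectors, testers, tree equality, and the coordinates of $\mu$. We write $\mathit{bal}(t)$ for $\beta=1$. A selector applied to the wrong constructor returns a fixed leaf or 0.

For keyed sorts, the *extended language* also has finite sets of integers, with variables, $\emptyset$, singletons, $\cup$, $\cap$, $\setminus$, equality and cardinality. The atom $X<Y$ says that every element of $X$ is below every element of $Y$. The term $\mathit{keys}(t)$ is the set of keys of $t$, and $\mathit{sorted}(t)$ says that the keys strictly increase from left to right.

## III. A Verification Example

An AVL tree is at most 1.5 times as deep as any binary tree that is at least as large. This statement amounts to the unsatisfiability of $A\wedge B$, where
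$$A:\ \mathit{bal}(x)\wedge d=h(x)\wedge n=|x|,\qquad B:\ n\le|y|\wedge 3h(y)<2d .$$
Indeed, $A$ implies $n\ge\tau^d$, and $\tau^3>4$. A Craig interpolant is
$$n>2^{\lfloor(2d-1)/3\rfloor}.$$

Although $A$ and $B$ only use linear arithmetic, they have no Presburger interpolant $I(d,n)$. The least positive $n$ with $I(d,n)$ would be a Presburger-definable function of $d$ with exponential growth, which is impossible.

More generally, for positive integers $p,q$ the formula
$$\mathit{bal}(x)\wedge|x|\le|y|\ \to\ p\cdot h(x)\le q\cdot h(y)$$
is valid exactly if $p/q\le\log_2\tau$. A complete procedure must therefore be able to compare rational numbers with this transcendental constant.

## IV. Reducing Tree Formulas to Arithmetic

### A. Counting Trees with a Given Profile

Let $\#(v)$ be the number of shapes with profile $v$, and let $R_k=\{v\mid \#(v)\ge k\}$. The set $R_1$ corresponds to the size image of [1]. We call a formula *positive* if it is existential, and may additionally apply $R_1$ and $R_2$ to integer variables, but never under negation.

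**Lemma 1.** For every $k\ge1$, a positive arithmetic formula defining $R_k$ can be computed.

*Proof.* We use induction on $k\ge3$. A *decomposition* of $v$ is a tuple $(f,v_1,\dots,v_a)$ with $F_f(v_1,\dots,v_a)=v$. Then $\#(v)$ is the sum of $\prod_i\#(v_i)$ over all decompositions.

We claim that $\#(v)\ge k$ holds exactly if one can choose at most $k$ distinct decompositions, and for each $v_i$ in them a number $1\le k_i<k$ with $v_i\in R_{k_i}$, such that the products $\prod_i k_i$ sum to at least $k$.

The condition is clearly sufficient. For necessity, consider only decompositions with non-zero product. If all their counts $\#(v_i)$ are below $k$, use the exact counts. Otherwise some $v_i$ can be given $k_i=k-1$. If all profiles in that decomposition are equal, it contributes at least $(k-1)^2\ge k$. If not, permuting them gives a second decomposition, and the two contribute at least $2(k-1)\ge k$. ∎

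Let $\pi(t)=\mu(t)$ in the basic language, and $\pi(t)=(\mu(t),\mathit{keys}(t),\mathit{sorted}(t))$ in the extended language. The value of $\pi$ at a node is expressible from the keys of the node and the values at its subtrees.

Let $N_k(p)$ say that at least $k$ trees satisfy $\pi(t)=p$. This predicate also has a computable positive definition:

- For plain sorts it is $R_k(p)$.
- For keyed sorts in the basic language it is $R_k(p)\vee(R_1(p)\wedge h\ge1)$.
- In the extended language, the number of trees with $\pi(t)=(v,X,s)$ is $\#(v)\cdot\kappa$. Here $\kappa$ counts the sequences of length $\ell=n-1$ with set of entries $X$ and sortedness $s$. So $N_k$ is the disjunction of $R_i(v)\wedge\kappa\ge j$ over all $i,j\le k$ with $ij\ge k$.

In the last case, $\kappa\ge j$ is a Presburger condition on $\ell$, $|X|$ and $s$. Indeed, there are at least $\ell$ sequences with entries $X$ if $2\le|X|\le\ell$. There is one if $1=|X|\le\ell$ or $|X|=\ell=0$, and there are none otherwise. One of the sequences is sorted if $|X|=\ell$, and none otherwise. This leaves a finite table for $\ell\le j$.

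### B. Definition and Correctness of the Reduction

Given tree variables $\bar x$, a *parameter term* is a tree term built from $\bar x$ by selectors alone. A formula is *normal* if all its tree terms are parameter terms.

**Lemma 2.** Every positive formula with free tree variables $\bar x$ can be translated to an equivalent normal positive formula without bound tree variables. The translation treats the $R_k$-atoms of its input as uninterpreted.

*Proof.* A *pattern* is a term built by constructors from bound tree variables, parameter terms, and integer variables as keys. Name all subterms by fresh bound variables, and replace selectors and testers by case distinctions over constructor equations. All tree terms are then patterns. Throughout, we push $\pi$ through constructors, so that it is only applied to bound variables and parameter terms.

We show how to remove one bound tree variable. First, simplify the equations between patterns:

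- An equation between two constructor applications becomes false, or a conjunction of equations between their arguments.
- An equation $s=f(\bar u)$ with a parameter term $s$ becomes $\mathit{is}_f(s)$, together with equations between the selectors of $s$ and $\bar u$.
- The equation $y=y$ becomes true, and $y=u$ becomes false if $y$ is a proper subterm of $u$.

Every remaining equation that involves a bound tree variable has the form $y=u$, with $y$ bound and not occurring in $u$. Pass to disjunctive normal form and consider one disjunct. If it contains an unnegated equation $y=u$, substitute $u$ for $y$.

Otherwise, split into cases according to which bound tree variable $y$ has the greatest depth, and add the constraints $h(y)\ge h(y')$. A literal $y'\ne u$ with $y$ a proper subterm of $u$ is then true and can be dropped. Now $y$ only occurs in $\pi(y)$ and in literals $y\ne u_1,\dots,y\ne u_q$, where no $u_j$ contains $y$.

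Replace $\pi(y)$ by fresh existential variables $p$. A suitable $y$ exists if and only if
$$\bigvee_{k=0}^{q}\Big(\,\big|\{u_j\mid\pi(u_j)=p\}\big|=k\ \wedge\ N_{k+1}(p)\Big).$$
The first conjunct is a Boolean combination of the equations $u_i=u_j$ and $\pi(u_j)=p$. The result is positive and has one bound tree variable fewer. ∎

**Lemma 3.** Every positive formula can be translated to an equisatisfiable positive arithmetic formula. Again, the $R_k$-atoms of the input are treated as uninterpreted.

*Proof.* Bind all variables existentially and apply Lemma 2. It remains to remove sets, which we do as in [10].

Write $H_k=(-\infty,k]$, so that $\{k\}=H_k\setminus H_{k-1}$. The atom $X<Y$ says that $X\setminus H_k$ and $Y\cap H_k$ are empty for some $k$. Its negation says that there are $k\ge k'$ with $k\in X$ and $k'\in Y$. All set literals thus become constraints on the cardinalities of finite Boolean combinations of set variables and half-lines.

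Split into cases according to the order of the end points. In each case, the end points cut $\mathbb Z$ into finitely many intervals. Introduce a non-negative integer variable for each interval and each Venn region that lies inside some set variable. For a bounded interval, require that its variables sum to at most its number of elements. Exactly these values can be realised by finite sets, and every cardinality becomes a linear expression. ∎

## V. Checking Satisfiability by Incremental Approximation

### A. Approximation of the Images

**Definition 2.** A set $R$ of profiles $v=(h,n,\dots)$ is *tame* if there are definable sets $E,G$ and a constant $c$ such that
$$E\cup\{v\in G\mid n\ge c\lambda^h\}\ \subseteq\ R\ \subseteq\ E\cup\{v\in G\mid n\ge\lambda^h\}.\tag{1}$$

Tameness does not require an exact description of the sizes close to $\lambda^h$. Theorem 2 in the next section shows that $R_1$ and $R_2$ are definable if $\alpha$ is rational, and tame otherwise.

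In the second case, let $\alpha_K=\lfloor K\alpha\rfloor/K$ for $K\ge1$. This number is computable, since $\lambda$ is algebraic. For $R\in\{R_1,R_2\}$, with its sets $E$ and $G$, define
$$R^{-K}=\{v\in R\mid h\le K\},$$
$$R^{+K}=R^{-K}\cup E\cup\{v\in G\mid h>K\wedge n\ge r^{\lfloor\alpha_Kh\rfloor}\}.$$
The first set is finite and computable. Both sets are definable, and $R^{-K}\subseteq R\subseteq R^{+K}$.

For a positive formula $\psi$, let $\psi^{-K}$ and $\psi^{+K}$ be obtained by substituting these sets for $R_1$ and $R_2$. Then $\psi^{-K}$ implies $\psi$, and $\psi$ implies $\psi^{+K}$.

**Theorem 1.** For every fixed admissible discipline, satisfiability of quantifier-free formulas in the basic and in the extended language is decidable.

*Proof.* Lemma 3 yields a positive arithmetic formula $\psi$. If $\alpha$ is rational, apply Theorem 2 and Fact 1.

Otherwise, for $K=1,2,\dots$, use Fact 1 to report "satisfiable" if $\psi^{-K}$ is satisfiable, and "unsatisfiable" if $\psi^{+K}$ is unsatisfiable. Both answers are correct. A solution of $\psi$ satisfies $\psi^{-K}$ for large $K$. Termination for unsatisfiable $\psi$ is Lemma 5 below. ∎

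### B. Completeness of Approximation

The following lemma is the central step.

**Lemma 4.** Let $\alpha>0$ be transcendental, and let $\psi$ be an arithmetic formula whose free variables include $x_1,\dots,x_q,z_1,\dots,z_q$. Suppose that $\psi$ has a sequence of solutions along which $x_i\to\infty$ and $\liminf z_i/x_i\ge\alpha$ for all $i$. Then it has a sequence of solutions along which $x_i\to\infty$ and $\liminf z_i/x_i>\alpha$ for all $i$.

**Example 2.** Irrationality of $\alpha$ would not be enough. In solutions of $x_2=z_1\wedge z_2=2x_1$, both ratios can tend to $\sqrt2$, but they cannot both exceed it. ∎

*Proof of Lemma 4.* Eliminate quantifiers, name subterms by new variables, and pass to a subsequence. We may then assume that $\psi$ is a conjunction of atoms $u=0$ and $u>0$, with $u$ an affine form over $\mathbb Z$, and of atoms $y=r^e$, with variables $y$ and $e\ge0$.

*Step 1: orders of growth.* By diagonalisation, thin out the sequence until every affine form has an eventually constant sign in $\{-,0,+\}$, and an eventually constant residue modulo every positive integer. Identify forms that are eventually equal. This gives a finitely generated ordered group $\Lambda$ whose bounded elements are the integers. For $u,v\in\Lambda$ with $v\ne0$, the quotient $u/v$ converges in $[-\infty,\infty]$, because its comparison with each rational number is eventually constant.

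Elements with pairwise different orders of growth are linearly independent. Hence there is a finite chain of subgroups
$$\mathbb Z=\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_k=\Lambda$$
in which $\Lambda_j\setminus\Lambda_{j-1}$ consists of the elements of the $j$-th unbounded order of growth. These elements have *rank* $j$, and integers have rank 0.

Choose $p_j>0$ of rank $j$. If some atom $y=r^e$ has $y$ of rank $j\ge1$, take $p_j=y$ and $e_j=e$, and call $j$ *exponential*. Rank 0 is exponential too, with $p_0=1$ and $e_0=0$. For exponential ranks $i<j$, the element $e_j-e_i$ tends to infinity and is $o(p_j)$, so its rank lies between 1 and $j-1$. In particular, rank 1 is not exponential.

For $j\ge1$, the map $L_j(u)=\lim u/p_j$ is a homomorphism $\Lambda_j\to\mathbb R$ with kernel $\Lambda_{j-1}$.

*Step 2: perturbing the limits.* Since $\alpha$ is transcendental, there is a derivation $D:\mathbb R\to\mathbb R$ with $D\alpha=1$. To obtain it, extend $\partial/\partial\alpha$ from a transcendence basis containing $\alpha$. The map $D$ is additive, obeys the product rule, and vanishes on $\mathbb Q$. Put
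$$L'_j=L_j+\varepsilon\,(D\circ L_j).$$
This is a homomorphism, and it agrees with $L_j$ wherever $L_j$ has a rational value.

Let $F\subseteq\Lambda$ consist of the forms $u$ in atoms $u>0$, all $x_i$ and $z_i$, and all $e_j-e_i$ for exponential ranks $i<j$. This is a finite set of positive elements. For small $\varepsilon>0$ we have
$$L'_j(u)>0\quad\text{for all }u\in F\text{ of rank }j\ge1,\tag{2}$$
$$L'_j(z_i)>\alpha L'_j(x_i)\quad\text{if }x_i\text{ and }z_i\text{ both have rank }j.\tag{3}$$
Continuity in $\varepsilon$ gives (2), and it gives (3) when $L_j(z_i)>\alpha L_j(x_i)$. The remaining case is $L_j(z_i)=\alpha L_j(x_i)$, where the product rule yields
$$L'_j(z_i)-\alpha L'_j(x_i)=\varepsilon L_j(x_i)>0 .$$
Fix such an $\varepsilon$.

*Step 3: realising the new limits.* The group $\Lambda_j/\Lambda_{j-1}$ is finitely generated and torsion-free, hence free. Choose a set $B_j\subseteq\Lambda_j$ representing a basis, such that
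$$p_j=d_jb_j+w_j,\qquad b_j\in B_j,\quad d_j\ge1,\quad w_j\in\Lambda_{j-1}.$$
Define moduli by $M_k=1$ and $M_{j-1}=d_jM_j\cdot\varphi(d_jM_j)$, where $\varphi$ is Euler's function.

For every large integer $t$ we construct a homomorphism $\theta:\Lambda\to\mathbb Z$ and positive integers $s_0,\dots,s_k$. We start with $s_0=1$ and the identity on $\Lambda_0$. We extend $\theta$ rank by rank so that, as $t\to\infty$:

- (a) $s_j/s_{j-1}\to\infty$;
- (b) $\theta(u)/s_j\to L'_j(u)$ for $u\in\Lambda_j$;
- (c) $\theta(u)\equiv u\pmod{M_j}$ for $u\in\Lambda_j$, where $u$ stands for its eventual residue;
- (d) $\theta(p_j)=s_j=r^{\theta(e_j)}$ if $j$ is exponential.

If $j$ is not exponential, set $s_j=t\,s_{j-1}$. For each $b\in B_j$, let $\theta(b)$ be an integer congruent to $b$ modulo $M_j$, at distance at most $M_j$ from $L'_j(b)s_j$. Properties (a)–(c) follow.

If $j$ is exponential, then $\theta(e_j)$ is already defined, and it tends to infinity by (b) and (2). Set $s_j=r^{\theta(e_j)}$. Let $i<j$ be the preceding exponential rank. By (a), (b), (2) and $s_1=t$, we have $\theta(e_j-e_i)\ge\eta t$ for some $\eta>0$ and all large $t$. Hence
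$$s_j/s_{j-1}=r^{\theta(e_j-e_i)}/t^{\,j-1-i}\to\infty,$$
which is (a). Define $\theta$ on $B_j\setminus\{b_j\}$ as before, and put
$$\theta(b_j)=(s_j-\theta(w_j))/d_j .$$

The powers of $r$ modulo $d_jM_j$ are eventually periodic, with a period dividing $\varphi(d_jM_j)$. So (c) at rank $j-1$ gives $s_j\equiv p_j$ and $\theta(w_j)\equiv w_j$ modulo $d_jM_j$. Thus $\theta(b_j)$ is an integer congruent to $b_j$ modulo $M_j$. Moreover, $\theta(b_j)/s_j\to1/d_j=L'_j(b_j)$. This proves (b)–(d).

*Step 4: checking the atoms.* Give each variable its value under $\theta$. The equations $u=0$ hold because $\theta$ is a homomorphism fixing 1. The inequalities hold for large $t$: those of rank 0 are unchanged, and the others follow from (b) and (2).

Consider an atom $y=r^e$. If $y$ has rank 0, then $y$ and $e$ are constants and are unchanged. If $y$ has rank $j\ge1$, then $y/p_j=r^{e-e_j}$ has a finite positive limit. So $e-e_j$ is a constant $l$, and $y=r^lp_j$. Both are linear relations over $\mathbb Q$, which $\theta$ preserves. By (d), $\theta(y)=r^{\theta(e)}$.

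Finally, $\theta(x_i)\to\infty$, and the rank of $z_i$ is at least that of $x_i$. If it is larger, then $\theta(z_i)/\theta(x_i)\to\infty$. If the ranks agree, the limit exceeds $\alpha$ by (3). ∎

**Lemma 5.** Suppose that $\alpha$ is irrational and that $R_1,R_2$ are tame. If a positive arithmetic formula $\psi$ is unsatisfiable, then so is $\psi^{+K}$ for some $K$.

*Proof.* Drop the existential quantifiers of $\psi$, and suppose that every $\psi^{+K}$ has a solution. Along a subsequence, these solutions come from the same disjunct $\psi_0\wedge\bigwedge_iR_{k_i}(v_i)$ of $\psi$, where $\psi_0$ is arithmetic.

Write $v_i=(h_i,n_i,\dots)$, and let $E_i,G_i$ be the sets in (1) for $R_{k_i}$. After further thinning there is a constant $K_0$ such that each $i$ is of one of two kinds:

1. $v_i$ always lies in $E_i\cup R_{k_i}^{-K_0}$, which is a definable subset of $R_{k_i}$;
2. $v_i$ never lies in $E_i$, and $h_i\to\infty$.

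For the second kind, $v_i\in G_i$ and $n_i\ge r^{\lfloor\alpha_Kh_i\rfloor}$. This holds by definition if $h_i>K$, and by (1) otherwise. So $z_i=\lfloor\log_rn_i\rfloor$ satisfies $\liminf z_i/h_i\ge\alpha$.

Conjoin to $\psi_0$ the membership conditions for the first kind, and $v_i\in G_i\wedge n_i\ge r^{z_i}$ for the second kind. By Fact 2 and Lemma 4, this arithmetic formula has a sequence of solutions with $h_i\to\infty$ and $\liminf z_i/h_i>\alpha$ for all $i$ of the second kind. Along it, $n_i/\lambda^{h_i}\to\infty$. By (1), eventually $v_i\in R_{k_i}$ for all $i$, so $\psi$ is satisfiable. ∎

## VI. Characterisation of the Images

**Theorem 2.** For every admissible discipline, $R_1$ and $R_2$ are definable if $\alpha$ is rational, and tame otherwise.

The proof needs two lemmas. The first concerns the least size $m(h)$ of a balanced shape of depth $h$.

**Lemma 6.** For depth rules and for weight-balanced trees, $m(h)\ge\lambda^h$, and $m(h)/\lambda^h$ converges.

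*Proof.* Let $u(h)=m(h)/\lambda^h$, and consider first a depth rule. Balanced shapes exist at every depth, so for $h\ge1$
$$u(h)=\min\sum_i\lambda^{-\delta_i}u(h-\delta_i),$$
where the minimum ranges over the tuples with all $\delta_i\le h$. The weights $\lambda^{-\delta_i}$ sum to at least 1 for every tuple. Hence $u\ge1$.

For some tuple the weights sum to exactly 1. Let $d$ be the largest entry in $P$. The minimum of $u$ over $d$ consecutive arguments is then non-decreasing, with limit $l$, and the maximum is non-increasing, with limit $L$.

Given $\eta>0$, take $h$ with $u(h)\le l$, so large that $u\le L+\eta$ from $h-d$ on. The tuple with weight sum 1 has an entry $\delta_i=1$. Induction on $j$ therefore gives $u(h+j)\le L+\eta-\lambda^{-j}(L-l)$. Since $u(h+j)\ge L$ for some $j<d$, we get $L-l\le\lambda^d\eta$. So $L=l$.

For weight-balanced trees, define $m'(0)=1$ and $m'(h)=m'(h-1)+\lceil m'(h-1)/\Delta\rceil$. Note that $m'(h)\le2^h$. We claim:
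$$\text{the balanced shapes of depth }h\text{ have exactly the sizes in }[m'(h),2^h].\tag{4}$$
The bounds follow by induction, using a child of depth $h-1$.

Conversely, for $h\ge1$ and $n$ in the interval, let $p=\max(m'(h-1),\lceil n/2\rceil)$ and $q=n-p$. Then $1\le q\le p\le\min(\Delta q,2^{h-1})$. By induction there is a balanced shape of size $p$ and depth $h-1$. Repeated halving gives a balanced shape of size $q$ and depth at most $h-1$. Joining the two proves (4).

Thus $m=m'$, and $0\le u(h)-u(h-1)\le\lambda^{-h}$. The lemma follows. ∎

The second lemma shows that large gaps between attainable sizes cannot occur. Let $C$ be either the class of all shapes, or the class of balanced shapes of a depth rule with $\lambda<r$. Let $m_C(h)$ be the least size at depth $h$ in $C$, so that $m_C(h)=o(r^h)$.

In both cases, $C$ is closed under subshapes, and under replacing a subshape by a member of $C$ of the same depth. Moreover, any $r$ members of equal depth can be joined under a new root. Call $U\subseteq C$ *upward closed* if it contains every member of $C$ that has a subshape in $U$. Write $U_h$ for the set of sizes of its members of depth $h$.

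**Lemma 7.** Let $U\subseteq C$ be non-empty and upward closed. There are an ultimately periodic set $\Gamma\subseteq\mathbb N$ and a constant $c$ such that, for all large $h$,
$$\{n\ge m_C(h)+c\mid r^h-n\in\Gamma\}\ \subseteq\ U_h\ \subseteq\ \{n\mid r^h-n\in\Gamma\}.$$
If $C$ is the class of all shapes, or comes from a level rule with rational exponent, then $\{(h,n)\mid n\in U_h\}$ is definable.

*Proof.* Call $r^{h(t)}-|t|$ the *deficit* of $t$, and let $\Gamma$ be the set of deficits in $U$. Joining a shape with $r-1$ perfect shapes raises its depth and keeps its deficit. Joining two shapes of equal depth with $r-2$ perfect shapes adds their deficits.

So $\Gamma$ is closed under adding any deficit that occurs in $C$, and $\Gamma\ne\{0\}$. Let $g=\gcd\Gamma$. Then $\Gamma$ contains all large multiples of $g$, and all deficits in $C$ are multiples of $g$. We will find a multiple $c$ of $g$ such that $U_h$ eventually contains
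$$I_h=\{n\mid n\equiv r^h\ (\mathrm{mod}\ g),\ \ m_C(h)+c\le n\le r^h-c\}.$$

*Base case.* Fix $j$ such that $m_C(j)\le r^j/16$ and $U_j$ contains two sizes $s$ and $s+g$. Put $L=r^j$. A perfect shape of large depth $h$ has $r^{h-j}$ subshapes of depth $j$. Replace $L$ of them by members of $U$ of size $s$ or $s+g$, and the others by shapes of size $m_C(j)$ or $r^j$.

The first choice produces a progression with difference $g$ and diameter $gL\ge r^j$. The second choice shifts it in steps of $r^j-m_C(j)$. Hence $U_h$ contains every $n\equiv r^h\pmod g$ with
$$L^2+r^h/16\le n\le r^h-L^2 .$$

Choose $h_0$ so large that $\max(g,L^2)\le r^{h_0}/16$, and that $r\,m_C(h)\le r^h/4$ for all $h\ge h_0$. Choose a multiple $c$ of $g$ between $r^{h_0}/8$ and $r^{h_0}/4$. Then $I_{h_0}\subseteq U_{h_0}$, and $I_h$ has diameter at least $r^h/4$ for $h\ge h_0$.

*Inductive step.* Suppose $I_h\subseteq U_h$. Call $e$ an *offset* if some shape in $C$ of depth $h+1$ has a child of depth $h$ whose siblings have total size $e$. Replacing that child shows $e+I_h\subseteq U_{h+1}$.

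A smallest shape of depth $h+1$ gives the offset $m_C(h+1)-m_C(h)$, which lies between 0 and $(r-1)m_C(h)$. Every sum of $r-1$ elements of $\{m_C(h)\}\cup I_h\cup\{r^h\}$ is also an offset. These sums range from $(r-1)m_C(h)$ to $(r-1)r^h$, with gaps of at most $c$.

Consecutive offsets therefore differ by at most $r^h/4$. The translates $e+I_h$ all lie in the residue class of $r^{h+1}$, so they cover $I_{h+1}$.

Each of the finitely many deficits in $\Gamma\cap[0,c]$ occurs in $U$ at all large depths. This proves the first claim.

For the second claim, let $a$ be the least node arity allowed in $C$. Then $m_C(h)$ is $1+(a-1)h$ for the class of all shapes, and $a^h$ for a level rule. In the latter case $a$ and $r$ are powers of a common integer, so $m_C$ is definable in both cases.

Put a member of $U$ under an $a$-ary root, with siblings that are leaves in the first case, and smallest shapes of the same depth in the second. This preserves its excess over $m_C$. The sets $(U_h-m_C(h))\cap[0,c]$ thus increase with $h$ and become constant. Together with the first claim, this gives a definition of $U_h$. ∎

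*Proof of Theorem 2.* Let $k\in\{1,2\}$. The condition $\#(\mu(t))\ge k$ passes from a shape to every shape containing it, since subshapes with equal profiles can be exchanged. Being unbalanced passes upwards too. By Lemma 7 for the class of all shapes, the part of $R_k$ with $\beta=0$ is definable. We include it in $E$, and turn to the part with $\beta=1$.

*Depth rules.* Let $U$ consist of the balanced shapes with $\#(\mu(t))\ge k$. We may assume that $U$ is non-empty. If $\lambda=r$, all balanced shapes are perfect, and $U_h=\{r^h\}$ for large $h$. If $\lambda<r$ and $\alpha$ is rational, the rule is level, and Lemma 7 gives definability.

If $\alpha$ is irrational, let $G$ say that $\beta=1$, that $h$ is large enough for Lemma 7, and that $r^h-n\in\Gamma$. Add the finitely many elements of $R_k$ of smaller depth to $E$. Then (1) follows from Lemmas 6 and 7.

*Weight-balanced trees.* A shape that is unchanged by every exchange of siblings is perfect. By (4), the balanced part of $R_1$ is thus given by $m(h)\le n\le2^h$, and that of $R_2$ by $m(h)\le n<2^h$. Lemma 6 gives (1).

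*Red-black trees.* Consider balanced shapes whose root is not red. Such a shape has depth $b+j$, where $j\le b$ is the largest number of red nodes on a path. We show by induction on $b$ that, for $0\le j\le b$, the sizes form the interval
$$J(b,j)=[\,2^b+2^j-1,\ 2^{b+j}\,].$$
Note that $\bigcup_{i\le j}J(b,i)=[2^b,2^{b+j}]$, because $(2^b-2)(2^{i-1}-1)\ge0$ for $1\le i\le b$.

The case $b=0$ and the upper bound are clear. For $b\ge1$, merge the root with its red children. This leaves two, three or four subshapes of black height $b-1$, each of size at least $w=2^{b-1}$. Either one of them has parameter $j$, or there are at least three and one has parameter $j-1$. The total size is then at least $2w+2^j-1$ or $3w+2^{j-1}-1$, respectively. This gives the lower bound.

For $j<b$, two subshapes realise $J(b-1,j)+[w,2^jw]=J(b,j)$. For $j=b$, place a subshape with parameter $b-1$ below a red node and choose the others freely. Three subshapes realise $[4w-1,3w^2]$, and four realise $[5w-1,4w^2]$. These intervals cover $J(b,b)$, since $5w-1\le3w^2+1$.

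The profiles with a red root are obtained from these by one application of $F_{\mathrm{red}}$. So $R_1$ is definable.

A shape that is the only one with its profile is unchanged by exchanges of siblings, and hence perfect. A perfect shape with parameters $b,j$ and a non-red root has at least $\binom bj$ balanced colourings, and exactly one if $j\in\{0,b\}$. A perfect shape with a red root has two children of this kind. The balanced part of $R_1\setminus R_2$ is therefore given, within $R_1$, by $n=2^h\wedge h-\rho\in\{b,2b\}$. So $R_2$ is definable. ∎

## VII. Craig Interpolation

The exact projection of a formula to some of its variables may need the function $m$, which is not available as a term. The approximations of Section V are enough for interpolation.

**Theorem 3.** Fix an admissible discipline, and let $A$ and $B$ be quantifier-free formulas with $A\wedge B$ unsatisfiable. One can compute a formula $I$ over their common variables such that $A$ implies $I$ and $I\wedge B$ is unsatisfiable. In the basic language, $I$ is quantifier-free. In the extended language, $I$ may have existential quantifiers over integers and sets.

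*Proof.* Quantify the local variables of $A$ existentially, and let $A_0$ be the equivalent normal positive formula from Lemma 2. If $\alpha$ is rational, obtain $I$ from $A_0$ by inserting the definitions of $R_1$ and $R_2$.

Otherwise, $A$ implies $A_0^{+K}$ for every $K$. Apply Lemma 3 to $A_0\wedge B$, obtaining an unsatisfiable formula $\psi$. In $\psi$, replace only the $R_k$-atoms inherited from $A_0$ by $R_k^{+K}$. The result is equisatisfiable with $A_0^{+K}\wedge B$, and it implies $\psi^{+K}$ by positivity.

By Lemma 5, $A_0^{+K}\wedge B$ is therefore unsatisfiable for some $K$. We find such a $K$ using Theorem 1, and set $I=A_0^{+K}$.

In the basic language, only integer quantifiers remain. Since $I$ is normal, its tree equations and testers contain no integer variables. Split on their truth values and apply Fact 1, treating the profiles and keys of parameter terms as free integers. ∎

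## VIII. Formulas with Quantifiers

Universal quantifiers can say that a tree is the smallest of its depth. The second exponential is then no longer only a lower bound.

**Theorem 4.** For an admissible discipline, the first-order theory in the basic language is decidable if and only if $\alpha$ is rational. For irrational $\alpha$, it is undecidable even if formulas only use linear arithmetic.

The theory is thus decidable for red-black and 2–3–4 trees, and undecidable for AVL, 2–3, and weight-balanced trees.

*Proof.* "$\Longleftarrow$" The sets $R_1$ and $R_2$ are definable. Lemma 2 and the last step in the proof of Theorem 3 eliminate any block of existential quantifiers. Repeating this reduces a sentence to a ground formula, which can be evaluated.

"$\Longrightarrow$" Let $\alpha$ be irrational. The functions $r^h$ and $m(h)$ are expressible as the largest and smallest balanced size at depth $h$. We show that multiplication is expressible. Like [14], we look at the distance between the leading power of $r$ in a number and the next one:
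$$g(h)=l-\lfloor\log_r(m(h)-r^l)\rfloor,\qquad l=\lfloor\log_rm(h)\rfloor .$$

Identify $\mathbb R/\mathbb Z$ with $[0,1)$, and put $\Phi(\xi)=-\lfloor\log_r(r^\xi-1)\rfloor$ for $\xi\ne0$. Then $g(h)=\Phi(\log_rm(h))$ unless $m(h)$ is a power of $r$. The function $\Phi$ is constant on a right neighbourhood of each $\xi\ne0$. For every $\eta>0$, it takes each sufficiently large integer value on an open subinterval of $(0,\eta)$.

A *state* consists of a non-empty open arc $W$ and a length $N$ such that the sequence $\Phi(\xi+i\alpha)$, $0\le i<N$, is defined and independent of $\xi\in W$. Its *records* are the running maxima of this sequence.

By Lemma 6, $\log_rm(h)=\alpha h+\gamma+o(1)$ for a constant $\gamma$. The multiples of $\alpha$ are dense modulo 1, so the sequence of any state equals $g(h),\dots,g(h+N-1)$ for some $h$. Its set of records is therefore expressed by one fixed formula, with parameters $h$ and $N$.

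Every state can be extended as follows. Choose $N'\ge N$ with $\xi_0=-N'\alpha\in W$. The points $\xi_0+i\alpha$ with $i<N'$ are non-zero. So a short arc $(\xi_0,\xi_0+\eta)\subseteq W$ forms a state of length $N'$, which we call *ready*. Any new records are larger than the old ones. By shrinking the arc and adding one more step, a ready state can be given any sufficiently large integer as its next record.

Start with two ready states, with record sets $S$ and $T$. In round $j=1,\dots,k$, add to $T$ a record $b_j$ above all of $S\cup T$, and make that state ready again. Then add to $S$ a record $a_j$ above all of $S\cup T$, and make that state ready again. At the end,
$$\{a_1,\dots,a_k\}=\{\min\{a\in S\mid a>b\}\ \mid\ b\in T,\ b\ge b_1\}.$$
This set is expressed by one fixed formula with five parameters.

Each $a_j$ can be any sufficiently large number. Choosing $a_j=r^u+r^{p+q+1}+r^q$ with a large $u>p+q+1$ encodes an arbitrary pair $(p,q)\in\mathbb N^2$, and the pair can be recovered arithmetically. As its parameters vary, a single formula thus defines a family of binary relations that includes all non-empty finite ones.

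For $x,y\ge0$, we have $z=xy$ exactly if some relation in this family is functional, contains $(0,0)$ and $(y,z)$, and contains $(i+1,w+x)$ whenever it contains $(i,w)$ with $i<y$. So the theory interprets $(\mathbb N,+,\cdot)$ and is undecidable. ∎

## IX. Conclusions

Reduction to arithmetic extends from term size to the combination of size, depth and balance. It needs one exponential function and rational approximations of one constant. The proofs of Theorems 1 and 3 apply unchanged to several tree sorts with the same $r$, provided that at most one irrational exponent occurs. For instance, AVL and red-black trees can appear in the same formula.

Several questions remain open. The termination proof gives no complexity bound, and we have treated the discipline as fixed. Non-level depth rules with rational exponent, which need $r\ge3$, are not covered. Finally, combining two irrational exponents by our method needs a derivation that is positive on both. Algebraic independence of the exponents would provide one, but it is not known for AVL and weight-balanced trees.
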